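# When does adaptive smoothing add no errors? Simultaneous inference across scales in the Gaussian multiscale adaptive linear model

Claude

*Autonomous unpublished manuscript*

**Summary.** Multiscale adaptive regression produces a Wald statistic at each of $N$ voxels and at each of several radii. Its distribution theory treats one radius at a time and needs the penalty $C$ in the adaptive weights to grow faster than $\log N$. We ask whether, at a Bonferroni threshold, adaptive smoothing makes errors at voxels where the unsmoothed analysis makes none. An error is a failure of the Wald region to cover the correspondingly weighted average of the true coefficients. We study the Gaussian linear model for $n$ subjects, with the exponential similarity kernel, fixed radii and a locally non-degenerate spatial covariance. Suppose that $(\log N)^3=o(n)$ and that $C$ is constant or grows more slowly than a small power of $\log\log N$. Then, with probability tending to 1, there is no new error at any voxel or radius, uniformly over images and stopping rules. We also determine when new errors become non-negligible at a given voxel, for one coefficient and known covariance. For one smoothing step and the worst image, the threshold for $C$ has order $\log\log N$. For a flat image, independent voxels and any fixed number of steps, it is $4\log N/\log\log N$.

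*Keywords*: Bonferroni correction; Multiscale adaptive regression; Neuroimaging data; Post-selection inference; Propagation–separation; Scale space

## 1. Introduction

A neuroimaging study usually ends with a thresholded map of test statistics. The threshold is corrected for the number of voxels, so only the extreme tail of each statistic matters. The map also depends on how much the data were smoothed. With a linear smoother, each bandwidth produces its own false positive results, and an analyst who inspects several bandwidths must make a further correction (Siegmund and Worsley, 1995; Armstrong and Kolesár, 2018).

The multiscale adaptive regression model (MARM) of Li *et al.* (2011) extends the propagation–separation approach of Polzehl and Spokoiny (2000, 2006) to multiple subjects. It averages voxelwise estimates over growing spheres and downweights neighbours whose current estimates differ from that at the centre. A penalty $C$ sets the size of difference that is tolerated. Li *et al.* (2011) obtained a $\chi^2$ limit at each fixed radius when $\log N\ll C\ll n$, and Zhu *et al.* (2014) worked in the same range. For bounded $C$, Li *et al.* (2011) showed that the limit can be non-normal, and concluded that $\chi^2$ critical values cannot be used directly.

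Related work on single images handles multiplicity in other ways. Tabelow *et al.* (2006) used random-field thresholds with a penalty that makes the smoother nearly linear under the null hypothesis, and Polzehl *et al.* (2010) used multiscale critical values. Welvaert *et al.* (2013) found in simulations that adaptive smoothing introduces fewer false positive results than Gaussian smoothing. The error bound of Becker and Mathé (2013), which assumes a propagation condition, carries a factor equal to the number of radii. Their remark 3.6 suggests that this factor might be avoidable.

The aim of this paper is to compare the errors of the MARM with those of the unsmoothed analysis of the same data. In the Gaussian linear model with fixed radii, we show that a small penalty leaves the MARM asymptotically no errors of its own. A Bonferroni correction over voxels then covers all radii and all stopping rules at once, even though the individual statistics need not be $\chi^2$. For $C\gg\log N$, in contrast, the factor equal to the number of radii is really present, already for one coefficient on a flat image with independent voxels. As in Berk *et al.* (2013), the target of inference depends on the data, but our critical value needs no enlargement.

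Two independent voxels with equal means and variances suggest the mechanism. Let the neighbour have relative weight $w$, bounded away from 1. A standardized error of size $\lambda$ is most likely to come from noise that is proportional to $(1,w)$. Such noise separates the two estimates by a multiple of $\lambda$, and this drives $w$ to 0. The main work is to prove that a similar collapse occurs for every image and every non-degenerate covariance, when the weights are iterated.

Section 2 defines the procedure and states the main results. Section 3 studies how large the penalty may be and why the kernel matters. Section 4 discusses limitations. Proofs are in Appendix A.

## 2. Multiscale adaptive linear model

### 2.1. Model formulation

Let $\mathcal D\subset\mathbb Z^3$ consist of $N$ voxels, and let $B(d,h)=\{d'\in\mathcal D:\|d-d'\|<h\}$. For subjects $i=1,\dots,n$ we observe
$$Y_i(d)=\mathbf x_i^T\beta(d)+\varepsilon_i(d),\qquad d\in\mathcal D. \tag{1}$$
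The covariates $\mathbf x_i\in\mathbb R^p$ are fixed and $\Omega=\sum_i\mathbf x_i\mathbf x_i^T$ is invertible. The $\varepsilon_i(\cdot)$ are independent centred Gaussian fields with covariance $\Gamma$. The image $\beta(\cdot)$ is arbitrary.

Take radii $h_0=0$ and $1<h_1<\dots<h_S$. Put $V(d)=B(d,h_1+\dots+h_S)$, and let $M$ be the number of points of $\mathbb Z^3$ in such a ball. We use the following assumptions, with a fixed constant $\gamma$.

(C1) The dimension $p$, the number $S$ and the radii are fixed. For every $d$, the restriction of $\Gamma$ to $V(d)$ has eigenvalues in $[1/\gamma,\gamma]$.

(C2) The design satisfies $\max_i\mathbf x_i^T\Omega^{-1}\mathbf x_i\le\gamma/n$.

Neither stationarity nor decay of correlation is assumed.

### 2.2. Multiscale adaptive procedure

We use the procedure and the kernels of Li *et al.* (2011). Let $\hat\beta(d,h_0)$ be the least squares estimate, let $\hat\tau(d)^{-1}$ be the residual mean square and put $\Sigma(d,h_0)=\hat\tau(d)^{-1}\Omega^{-1}$. At step $s\ge1$, the weights sum to 1 over $d'$ and satisfy
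$$\omega(d,d';h_s)\propto\hat\tau(d')\,(1-\|d-d'\|/h_s)_+\exp\{-D(d,d';h_{s-1})/C\}, \tag{2}$$
where $C\ge1$ and
$$D(d,d';h)=\{\hat\beta(d,h)-\hat\beta(d',h)\}^T\Sigma(d,h)^{-1}\{\hat\beta(d,h)-\hat\beta(d',h)\}.$$
The estimate and its sandwich covariance are
$$\hat\beta(d,h_s)=\sum_{d'}\omega(d,d';h_s)\hat\beta(d',h_0),\qquad \Sigma(d,h_s)=\Omega^{-1}\sum_i\mathbf x_i\mathbf x_i^T\hat\varepsilon_i(d,h_s)^2\,\Omega^{-1},$$
with $\hat\varepsilon_i(d,h_s)=\sum_{d'}\omega(d,d';h_s)\{Y_i(d')-\mathbf x_i^T\hat\beta(d',h_s)\}$.

A *stopping rule* assigns to each voxel a last step, after which its weights, estimate and covariance are frozen. It may depend on the data in any way, so the stop checking step of Li *et al.* (2011) is included.

The *known-covariance procedure* replaces $\hat\tau(d)$ by $1/\Gamma(d,d)$ and $\Sigma(d,h_s)$ by $(\omega^T\Gamma\omega)\Omega^{-1}$, where $\omega=\omega(d,\cdot\,;h_s)$.

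### 2.3. New errors

The weights define the smoothed coefficient
$$\beta_\omega(d,h_s)=\sum_{d'}\omega(d,d';h_s)\beta(d'),\qquad \beta_\omega(d,h_0)=\beta(d).$$
For an $r\times p$ matrix $R$ of rank $r$, let
$$W(d,h)=(\hat\beta-\beta_\omega)^TR^T(R\Sigma R^T)^{-1}R(\hat\beta-\beta_\omega), \tag{3}$$
with all terms evaluated at $(d,h)$. The usual statistic $W_\mu(d,h)$ for testing $R\beta(d)=\mathbf b_0$ has $\mathbf b_0$ in place of $R\beta_\omega$. The two agree if $R\beta=\mathbf b_0$ throughout the sphere, whatever the nuisance coefficients are.

Write $\bar F(\lambda)=P(\chi^2_r>\lambda^2)$. An *error* at $(d,h)$ is the event $W(d,h)>\lambda^2$. A *new error* at $d$ is the event
$$\max_{1\le s\le S}W(d,h_s)>\lambda^2\ge W(d,h_0). \tag{4}$$
Let $\rho(d,\beta)$ be the probability of event (4) divided by $\bar F(\lambda)$. At the Bonferroni threshold $N\bar F(\lambda)=\alpha$, we have $\lambda^2\sim2\log N$ and $\log\lambda\sim\frac12\log\log N$.

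### 2.4. Theoretical properties

Throughout, $K$ denotes constants that depend only on $p$, $\gamma$ and the radii.

**Theorem 1.** Assume (C1) and use the known-covariance procedure with any stopping rule. If $\lambda\ge K$ and $1\le C\le\log\lambda$, then for every image and every voxel
$$\rho(d,\beta)\le K\,C^{Mp/2}(\log\lambda)^{-1/5}.$$

The proof also describes the errors that do occur. Outside an event whose relative probability obeys the same bound, an error at $(d,h_s)$ requires every neighbour of $d$ to have weight at most $2/(\lambda\log\lambda)$. Thus the procedure errs essentially only where it has declined to smooth.

**Theorem 2.** Assume (C1) and (C2), and use the procedure with estimated precisions and sandwich covariances. Let $N\to\infty$, $(\log N)^3=o(n)$, $N\bar F(\lambda)=\alpha$ for fixed $\alpha\in(0,1)$, and
$$1\le C=o\{(\log\log N)^{2/(5Mp)}\}.$$

(a) The probability of a new error anywhere in $\mathcal D$ tends to 0, uniformly over images and stopping rules. Consequently,
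$$P\{W(d,h_s)\le\lambda^2\text{ for all }d\in\mathcal D,\ 0\le s\le S\}\ge1-\alpha-o(1).$$

(b) There is a constant $K$ with the following property. Let $\mathcal D_0$ consist of the voxels $d$ with $R\beta(d)=\mathbf b_0$ such that each $d'\in B(d,h_S)$ has either $R\beta(d')=\mathbf b_0$ or $\|\Omega^{1/2}\{\beta(d')-\beta(d)\}\|\ge K\lambda$. With probability tending to 1, uniformly as in part (a), every $d\in\mathcal D_0$ with $\max_sW_\mu(d,h_s)>\lambda^2$ also has $W_\mu(d,h_0)>\lambda^2$. Hence the familywise error rate over $\mathcal D_0$ and all radii is at most $\alpha+o(1)$.

(c) Suppose in addition that $C\to\infty$, that no voxel is stopped and that $\beta$ is constant on $V(d)$. Then the weights at $d$ differ by $o_p(1)$ from the non-adaptive weights, which are proportional to $(1-\|d-d'\|/h_s)_+/\Gamma(d',d')$. Also, $\Sigma(d,h_s)$ is asymptotically equivalent to the covariance of the non-adaptive estimate, and $W(d,h_s)$ converges in distribution to $\chi^2_r$.

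Theorem 2, part (a), needs no separation between the values of $\beta$. Part (b) shows that $\chi^2$ critical values remain usable for Bonferroni inference when $C$ is constant, despite the non-normal limit in Li *et al.* (2011). It allows jumps as small as a fixed multiple of $\{\log(N)/n\}^{1/2}$ when $\Omega/n$ is well conditioned. Part (c) shows that the guarantee does not come from refusing to smooth. With a slowly growing penalty, a typical voxel in a flat region gains the full variance reduction of the linear smoother.

## 3. Choice of the penalty and the kernel

In this section we assume (C1) and use the known-covariance procedure. The set $V(d)$ and the covariance on it are fixed, and $B(d,h_1)\ne\{d\}$. Limits are taken as $\lambda\to\infty$ with $C=C(\lambda)\ge1$.

### 3.1. Arbitrary images

**Theorem 3.** Let $p=1$, let no voxel be stopped and put $\bar\rho=\sup_\beta\rho(d,\beta)$.

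(a) If $S=1$ and $C\le\log(\lambda)/K$, then $\bar\rho\le K(C/\log\lambda)^{1/4}$.

(b) For any $S$, if $\liminf C/\log\lambda>0$ then $\liminf\bar\rho>0$.

(c) For any $S$, if $C/\log\lambda\to\infty$ and $C/\lambda^2\to0$, then
$$\sup_\beta P\{W(d,h_S)>\lambda^2\}/\bar F(\lambda)\to\infty.$$

For one step and one coefficient, $\bar\rho\to0$ at the Bonferroni threshold if and only if $C=o(\log\log N)$. Part (b) shows that the iterated logarithm cannot be removed from the uniform voxelwise bound for any number of steps. It covers the recommendation $C\asymp\log n$ of Li *et al.* (2011) whenever $n\ge\log N$. By part (c), in the range $\log\log N\ll C\ll\log N$ even a single radius can exceed its nominal error probability by an unbounded factor.

### 3.2. Flat effects and independent voxels

**Theorem 4.** Let $\Gamma$ be diagonal and fix $0<\delta<1$.

(a) Suppose that $R\beta$ is constant on $B(d,h_S)$ and $C\le(1-\delta)\lambda^2/\log\lambda$. Then, for any $p$ and any stopping rule, $\rho(d,\beta)\le K\lambda^{-\delta}$ for all large $\lambda$.

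(b) Suppose that $p=1$, $\beta$ is constant on $V(d)$, no voxel is stopped and $C\ge(1+\delta)\lambda^2/\log\lambda$. Then $\liminf\rho(d,\beta)>0$.

(c) If in part (b) $C/\lambda^2\to\infty$, then $\liminf\rho(d,\beta)\ge S$.

In this setting the threshold is $\lambda^2/\log\lambda\sim4\log N/\log\log N$, and below it the convergence is polynomial in $\lambda$. Part (c) concerns the range $C\gg\log N$ of the existing theory. There, inspecting all $S+1$ radii multiplies the error probability at a voxel by at least $S+1$ in the limit.

### 3.3. Example: a kernel with a plateau

Theorem 1 fails if $\exp(-t)$ in expression (2) is replaced by $\min\{1,2(1-t)\}_+$, the other kernel that Li *et al.* (2011) considered.

Take $p=1$ and no stopping. Let $u_*$ be the non-adaptive weight vector at $(d,h_S)$, scaled so that $u_*^T\Gamma u_*=1$, and choose $\Omega^{1/2}\beta=-\lambda\Gamma u_*$ on $V(d)$. Decompose the noise in $\Omega^{1/2}\hat\beta(\cdot,h_0)$ as $X\Gamma u_*+\zeta$, where $X$ is standard normal, $\zeta$ is independent of $X$ and $u_*^T\zeta=0$.

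Suppose that $\lambda<X<\lambda+1/\lambda$ and that $\|\zeta\|$ is below a small constant. Then all standardized estimates on $V(d)$ are close to 0, so the kernel equals 1 at every step. Hence $W(d,h_S)=X^2>\lambda^2$. In contrast, $W(d,h_0)<\lambda^2$ for large $\lambda$, since $X$ is not perfectly correlated with the noise at $d$. The event has probability at least $\bar F(\lambda)/K$, so $\liminf\bar\rho>0$ for every $C\ge1$.

## 4. Discussion

A large penalty makes the adaptive smoother behave like a linear smoother. This gives a $\chi^2$ limit at each radius, but also the linear smoother's separate errors at each radius. A small penalty behaves differently in the tail, because the noise that would cause a smoothing error also changes the weights. Under the conditions of Theorem 2, the radius can therefore be chosen after seeing the data at no asymptotic cost.

The results have several limitations. They are asymptotic, the uniform rate is very slow and the constants depend on $M$. We make no claim about the accuracy of the approximation for images of current size. A small penalty pools only voxels with very similar estimates, so it gains little on a steep slope. Next to a weak jump, the regions cover $\beta_\omega$ and need not cover $\beta(d)$.

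Some questions remain open. For $S>1$ or $p>1$, we have not found the best power of $\log\log N$ in the condition on $C$. Growing spheres, non-Gaussian errors and non-linear models are also not covered.

## Appendix A: Proofs

### A.1. The recursion

Constants $K$ may change from line to line, and $O(\cdot)$ and $\asymp$ refer to such constants. We write $|\cdot|$ for the Euclidean norm and $L=\log\lambda$, and take $\lambda$ large. Put
$$z=\Omega^{1/2}\hat\beta(\cdot,h_0)=\theta+\xi,\qquad \theta=\Omega^{1/2}\beta,\qquad\xi\sim N(0,\Gamma\otimes I_p).$$

Fix a voxel, label it 0 and let $V=V(0)$. Its known-covariance weights are unchanged if we run the procedure on $V$ alone, so we restrict $z$ and $\Gamma$ to $V$.

Fix a step $s\ge1$ and deterministic last steps on $V$, that of voxel 0 being at least $s$. There are at most $K$ such choices. Under any stopping rule, each output at voxel 0 is either the voxelwise output or the output of one of these choices. It therefore suffices to prove upper bounds for one choice. Distinct voxels at distance less than $h_s$ are called *neighbours*.

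For $C=1$, the standardized estimate at voxel $i$ after step $t$ is $z_i+b_t(i)$, with variance factor $v_t(i)$. Here $b_0(i)=0$, $v_0(i)=\Gamma_{ii}$ and, unless $i$ is frozen,
$$\begin{aligned}
w_t(i,j)&=k_t(i,j)\exp\{-|z_j+b_{t-1}(j)-z_i-b_{t-1}(i)|^2/v_{t-1}(i)\},\\
b_t(i)&=\frac{\sum_jw_t(i,j)(z_j-z_i)}{\sum_jw_t(i,j)},\qquad v_t(i)=\frac{w_t(i,\cdot)^T\Gamma w_t(i,\cdot)}{\{\sum_jw_t(i,j)\}^2},
\end{aligned} \tag{5}$$
where $k_t(i,j)=(1-\|i-j\|/h_t)_+\Gamma_{ii}/\Gamma_{jj}$. The non-zero $k_t(i,j)$ lie in $[1/K,K]$, and $w_t(i,i)=1$. These functions depend only on the differences $z_i-z_j$. For general $C$, the weights are obtained by evaluating them at $z/\sqrt C$.

Write $w_j=w_s(0,j)$ and, for neighbours $j$ of 0, $g_j=\log\{k_s(0,j)/w_j\}$. Put
$$u=w/(w^T\Gamma w)^{1/2},\qquad T=\sum_ju_j\xi_j,\qquad T_0=\xi_0/\Gamma_{00}^{1/2}.$$
Then $u_j\asymp w_j$, $W(0,h_s)=|\Pi T|^2$ and $W(0,h_0)=|\Pi T_0|^2$, where $\Pi$ is the orthogonal projection on the column space of $\Omega^{-1/2}R^T$.

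**Lemma 1.** Recursion (5) has the following properties for $t\le s$.

(a) We have $|b_t|\le K$ and $1/K\le v_t\le K$. For neighbours $j$ of 0,
$$|z_j-z_0|^2/K-K\le g_j\le K|z_j-z_0|^2+K.$$

(b) The functions $b_t$, $v_t$, $1/v_t$ and $w_t$ extend holomorphically to $\{|\mathrm{Im}\,z|<1/K\}$ and are bounded there by $K$. Hence their derivatives of any fixed order are bounded for real $z$, and those of $g_j$ are $O(1+|z_j-z_0|^2)$.

(c) Let $\epsilon\le1/K$. At each step, multiply each $k_t(i,j)$ with $j\ne i$ by $1+O(\epsilon)$. In the exponent, replace the covariance $v_{t-1}(i)I_p$ by a symmetric matrix within $O(\epsilon)$ of it. Then part (a) still holds, and $b_t$, $v_t$ and $w_t$ change by $O(\epsilon)$.

(d) Let $Q\subset V$, and suppose that $|z_i-z_j|\ge\ell$ for all neighbours $i\in Q$, $j\notin Q$. Let $b^Q_t$ and $v^Q_t$ be computed from $Q$ alone. For $i\in Q$, the differences $b_t(i)-b_t^Q(i)$ and $v_t(i)-v_t^Q(i)$ and their gradients are $O(e^{-\ell^2/K})$.

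*Proof.* Each $v_t(i)$ is the quadratic form of $\Gamma$ at a probability vector, so it lies in $[1/(\gamma M),\gamma]$. If $b_{t-1}$ is bounded, then so is $w_t(i,j)|z_j-z_i|$. The denominators in (5) are at least 1, so $b_t$ is bounded. Part (a) follows.

Let $G=\exp\{-(\Delta+a)^TU(\Delta+a)\}$. Take any real $\Delta$, a bounded real $a$ and a real symmetric $U$ with eigenvalues in $[1/K,K]$. On a complex neighbourhood of fixed radius of $(\Delta,a,U)$, the functions $G$ and $\Delta G$ and their first derivatives are $O(e^{-|\Delta|^2/K})$. A real or complex perturbation of small size $\epsilon$ therefore changes $G$ and $\Delta G$ by $O(\epsilon)$, uniformly in $\Delta$. The other operations in (5) are rational, with denominators bounded away from 0. Induction on $t$ gives parts (b) and (c), the derivative bounds coming from Cauchy's estimates.

In part (d), the deleted terms $G$ and $\Delta G$ are $O(e^{-\ell^2/K})$, and the same induction bounds the differences. The hypothesis holds with $\ell-2$ on the unit ball about $z$. A function that is bounded by $\epsilon\le1$ on that ball and has bounded second derivatives has gradient $O(\sqrt\epsilon)$ at the centre. This bounds the gradients. ∎

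**Lemma 2.** Let $C=1$. There is an integer $m\le K$ with the following property. At any $z$, if $j$ is a neighbour of 0 with the largest weight, then some directional derivative of $g_j$ of order between 1 and $m$ has modulus at least $1/K$.

*Proof.* Otherwise there is a sequence of configurations and points $z^{(\nu)}$ at which all directional derivatives of $g_j$ of orders $1,\dots,\nu$ are at most $1/\nu$ in modulus. We may fix $V$, $s$, $j$ and the last steps along a subsequence. Let $\Delta_\nu$ be the least value of $|z_i^{(\nu)}-z_0^{(\nu)}|$ over neighbours $i$ of 0. Since $j$ has the largest weight, Lemma 1(a) gives $|z^{(\nu)}_j-z^{(\nu)}_0|\le K(1+\Delta_\nu)$.

Suppose that $\Delta_\nu$ is bounded along a subsequence. The functions $g_j(z^{(\nu)}+\cdot)$ are then holomorphic and locally uniformly bounded on the tube of Lemma 1(b). By Montel's theorem a subsequence converges. All derivatives of the limit vanish at the origin, so it is constant. This contradicts the lower bound in Lemma 1(a).

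Suppose instead that $\Delta_\nu\to\infty$. Apply Lemma 1(d) with $Q=\{0\}$ and with $Q=V\setminus\{0\}$. At $z^{(\nu)}$ we obtain
$$\nabla_{z_0}g_j=-2\{z_j+b_{s-1}(j)-z_0\}/\Gamma_{00}+O(\Delta_\nu^2e^{-\Delta_\nu^2/K}).$$
Its norm tends to $\infty$, which is again a contradiction. ∎

### A.2. From tail probabilities to volumes

For a unit vector $e\in\mathbb R^p$, a point $y\in(\mathbb R^p)^V$ and $0<\eta\le1$, consider
$$E=\{z:\ |z-y-\lambda\,\Gamma u(z)\otimes e|\le1,\ \ \max_{j\ne0}w_j(z)>\eta/\lambda\}, \tag{6}$$
where the weights use penalty $C$. Let $\mathcal V_C(\lambda,\eta)$ be the supremum of the volume of $E$ over $y$ and $e$. The next lemma uses the standard device of exponential tilting.

**Lemma 3.** Let $\lambda_1=\lambda-1/(2\lambda)$ and $\mathcal N=\{\max_{j\ne0}w_j>\eta/\lambda_1\}$. For every $\theta$,
$$P(|\Pi T|>\lambda\ge|\Pi T_0|,\ \mathcal N^c)\le K\eta\bar F(\lambda), \tag{7}$$
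$$P(|\Pi T|>\lambda,\ \mathcal N)\le K\,\mathcal V_C(\lambda_1,\eta)\bar F(\lambda). \tag{8}$$

*Proof.* Recall that $\bar F(\lambda)\asymp\lambda^{r-2}e^{-\lambda^2/2}$. The residuals $\tilde\xi_j=\xi_j-\Gamma_{j0}\xi_0/\Gamma_{00}$ are independent of $T_0$, and
$$T=\Gamma_{00}^{-1/2}(\Gamma u)_0T_0+\sum_{j\ne0}u_j\tilde\xi_j.$$
By the Cauchy–Schwarz inequality, the coefficient of $T_0$ is at most 1 in modulus. The event in (7) therefore implies that $\lambda-a/\lambda<|\Pi T_0|\le\lambda$, with $a=K\eta|\tilde\xi|$. On this interval the density of $|\Pi T_0|$ is at most $K\lambda^{r-1}e^{-\lambda^2/2+a}$. Given $\tilde\xi$, the probability is thus at most $Kae^a\bar F(\lambda)$. Taking expectations proves (7).

For $X\sim N(\mu,\sigma^2)$, the law of $X$ tilted by $e^{\lambda_1X}$ has density at most $1/(\sigma\sqrt{2\pi})$. Hence
$$P(X>\lambda_1)\le \frac{e^{-\lambda_1^2}\,\mathbb E(e^{\lambda_1X})}{\lambda_1\sigma\sqrt{2\pi}}. \tag{9}$$
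The generalized least squares mean of the $\xi_j$ is independent of their differences, and the differences determine $u$ and $\mathcal N$. Given the differences, $e^TT$ is therefore normal with standard deviation $(\sum_ju_j)(\mathbf 1^T\Gamma^{-1}\mathbf 1)^{-1/2}\ge1/K$. Apply (9) conditionally and complete the square, using $u^T\Gamma u=1$. With $\phi$ the density of $\xi$, this gives
$$P(e^TT>\lambda_1,\ \mathcal N)\le\frac K\lambda e^{-\lambda^2/2}\int_{\mathcal N}\phi\{z-\theta-\lambda_1\Gamma u(z)\otimes e\}\,\mathrm dz.$$
Cover the domain of $\phi$ by unit balls centred on a lattice. The suprema of $\phi$ over these balls have a bounded sum, so the integral is at most $K\mathcal V_C(\lambda_1,\eta)$.

Finally, take a $1/\lambda$-net of the unit sphere in the range of $\Pi$, with at most $K\lambda^{r-1}$ points. If $|\Pi T|>\lambda$, then $e^TT>\lambda_1$ for some $e$ in the net. A union bound proves (8). ∎

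Write $q_j=e^Tz_j$, and use primes for quantities evaluated at a second point $z'$.

**Lemma 4.** Let $z,z'\in E$. Let $A\ni0$ be such that $w_j,w_j'\le1/\lambda$ for $j\notin A$, and put $\kappa=\max_{j\in A}|(q_j-q_0)-(q'_j-q'_0)|$. Then
$$|z-z'|+\lambda|w-w'|\le K(1+\kappa).$$

*Proof.* By (6), $q-q'=\lambda\Gamma(u-u')+O(1)$. Since $(u+u')^T\Gamma(u-u')=0$, we obtain $(u+u')^T(q-q')=O(1)$. The terms with $j\notin A$ are $O(1)$, because $q-q'=O(\lambda)$. The remaining coefficients are non-negative and $u_0\ge1/K$. Hence $q_0-q_0'=O(1+\kappa)$, and so $q_A-q_A'=O(1+\kappa)$.

Now $\lambda\Gamma_{AA}(u-u')_A=q_A-q_A'+O(1)$, which gives $\lambda|u-u'|\le K(1+\kappa)$. The conclusion follows from (6) and $w=u/u_0$. ∎

**Lemma 5.** $\mathcal V_1(\lambda,L^{-2})\le KL^{-1/5}$.

*Proof.* Split $E$ according to the set $A=\{j:w_j>1/(\lambda L^2)\}$, which contains 0 and at least one neighbour. Consider one piece $E_A$. By Lemma 1(a), $|z_j-z_0|\le K\sqrt L$ for $j\in A$. Lemma 4 then gives
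$$|z-z'|+\lambda|w-w'|\le K\sqrt L,\qquad z,z'\in E_A. \tag{10}$$
Put $H=\frac12+m(\frac32Mp+1)$, with $m$ from Lemma 2.

*Case 1: some neighbour has weight at least $L^H/\lambda$.* Split again according to the neighbour $j$ with the largest weight, and call the piece $E'$. By (10), $g_j$ varies by at most $KL^{1/2-H}$ on $E'$.

Cover $E'$ by $KL^{3Mp/2}$ balls of radius $1/(KL)$ with centres in $E'$. By Lemma 1(b), the derivatives of $g_j$ up to order $m+1$ are $O(L)$ on these balls. By Lemma 2, on each ball one fixed directional derivative, of order $k\le m$, therefore has modulus at least $1/K$ throughout.

We use the following sublevel set estimate (Carbery *et al.*, 1999). If $|f^{(k)}|\ge c$ on an interval, then the subset on which $|f|\le\epsilon$ has length at most $c_k(\epsilon/c)^{1/k}$, where $c_k$ depends only on $k$. Applying it along lines and using Fubini's theorem gives
$$\mathrm{vol}(E')\le KL^{3Mp/2}L^{(1/2-H)/m}=K/L.$$

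*Case 2: all neighbours have weight less than $L^H/\lambda$.* Then $|z_j-z_0|^2\ge L/K$ for every neighbour $j$. By Lemma 1(d), $b_{s-1}(0)$ and $v_{s-1}(0)-\Gamma_{00}$ are $O(\lambda^{-1/K})$. For $j\in A\setminus\{0\}$ we have $g_j=L+O(\log L)$, and so
$$|z_j+b_{s-1}(j)-z_0|=R_0+O(\epsilon),\qquad R_0=(\Gamma_{00}L)^{1/2},\quad\epsilon=L^{-1/2}\log L.$$
Also $(\Gamma u)_0=\Gamma_{00}^{1/2}+O(\max_{j\ne0}w_j^2)$. By (6), $z_0$ therefore lies in a fixed ball of radius $K$.

Join two voxels of $V$ when $|z_i-z_j|<\ell=K(\log L)^{1/2}$, with the constant chosen to make the error in Lemma 1(d) $O(1/L)$. Split the set once more according to the partition into connected components. Let $Q_1,\dots,Q_J$ be the components that meet $A\setminus\{0\}$, and fix $j_a\in Q_a\cap A\setminus\{0\}$. None of them contains 0, since $M\ell=o(R_0)$. By Lemma 1(d),
$$|z_{j_a}+b^{Q_a}_{s-1}(j_a)-z_0|=R_0+O(\epsilon),\qquad a=1,\dots,J, \tag{11}$$
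and $b^{Q_a}_{s-1}$ depends only on differences within $Q_a$.

We bound the volume by integrating the following coordinates in the order listed, holding the later ones fixed. The change of variables has unit Jacobian.

1. The $q_i$ with $i$ outside $\{0\}\cup Q_1\cup\dots\cup Q_J$. Since $q_A$ is fixed, Lemma 4 with $\kappa=0$ confines them to a set of diameter $K$.
2. The $q_{j_a}$ with $a\ge2$. A line meets the shell (11) in length at most $K(R_0\epsilon)^{1/2}\le K(\log L)^{1/2}$.
3. The vector $z_0$. Its ball of radius $K$ meets the shell (11) for $a=1$ in volume at most $K\epsilon$.
4. The coordinate $q_{j_1}$. The intersection in step 3 is empty unless $z_{j_1}$ lies in a shell of radius $R_0$ and thickness $K$. This confines $q_{j_1}$ to length $KR_0^{1/2}$.
5. The differences $q_i-q_{j_a}$ within each $Q_a$, which are at most $M\ell$ in modulus, and the components orthogonal to $e$ of the $z_i$, $i\ne0$, which lie in fixed unit balls.

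The volume is at most $K(\log L)^M\epsilon R_0^{1/2}\le K(\log L)^{M+1}L^{-1/4}\le KL^{-1/5}$. There are at most $K$ pieces in all. ∎

### A.3. Proof of Theorem 1

Take $\eta=1/L$ and $\lambda'=\lambda_1/\sqrt C$. Dividing $z$ by $\sqrt C$ shows that
$$\mathcal V_C(\lambda_1,\eta)\le C^{Mp/2}\mathcal V_1(\lambda',\eta/\sqrt C).$$
Since $C\le L$, we have $\log\lambda'\sim L$ and $\eta/\sqrt C\ge L^{-3/2}\ge(\log\lambda')^{-2}$. The volume $\mathcal V_1$ is non-increasing in its second argument. Lemmas 3 and 5 therefore give
$$\rho\le K(L^{-1}+C^{Mp/2}L^{-1/5}).\qquad∎$$

### A.4. Proof of Theorem 2

Put $a_i=\Omega^{-1/2}\mathbf x_i$ and $\epsilon=\lambda/\sqrt n$. Then $\sum_ia_ia_i^T=I_p$ and $|a_i|^2\le\gamma/n$. By Gaussian tail bounds and Bernstein's inequality, with probability at least $1-KNe^{-\lambda^2}\to1$ we have
$$|\xi(d)|\le K\lambda,\qquad \hat\tau(d)^{-1}=\Gamma(d,d)+O(\epsilon),\qquad\sum_ia_ia_i^T\varepsilon_i(d')\varepsilon_i(d'')=\Gamma(d',d'')I_p+O(\epsilon)$$
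for all $d$ and all $d',d''\in B(d,h_S)$. We work on this event.

Define $\hat b_s$ by $\Omega^{1/2}\hat\beta(d,h_s)=z(d)+\sqrt C\,\hat b_s(d)$. We claim that, at every voxel and step, $|\hat b_s|\le K$ and
$$\Omega^{1/2}\Sigma(d,h_s)\Omega^{1/2}=(\omega^T\Gamma\omega)I_p+O(\epsilon). \tag{12}$$
This holds at $s=0$. If it holds at step $s-1$, then $\hat b_s$ is bounded as in Lemma 1(a). Hence
$$Y_i(d')-\mathbf x_i^T\hat\beta(d',h_s)=\varepsilon_i(d')-a_i^T\{\xi(d')+\sqrt C\,\hat b_s(d')\}=\varepsilon_i(d')+O(\epsilon).$$
Expanding the square in the sandwich formula and applying the Cauchy–Schwarz inequality gives (12) at step $s$.

The procedure is thus a perturbation of the kind in Lemma 1(c). That lemma applies on all of $\mathcal D$, since each update involves at most $M$ voxels. Let $W^\circ$ denote the known-covariance statistic with the same realized last steps. The two sets of weights differ by $O(\epsilon)$, so uniformly in $d$ and $s$
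$$|W^{1/2}-(W^\circ)^{1/2}|\le K\lambda\epsilon=o(1/\lambda). \tag{13}$$
The last equality uses $(\log N)^3=o(n)$.

A new error at $d$ now implies one of two events, for suitable deterministic $\lambda_\pm=\lambda\pm o(1/\lambda)$. Either $W^\circ$ has a new error at threshold $\lambda_-$, or $\lambda_-<W^\circ(d,h_0)^{1/2}\le\lambda_+$. The first has probability $o\{\bar F(\lambda)\}$ by Theorem 1. So has the second, because $W^\circ(d,h_0)\sim\chi_r^2$. Summing over $d$ proves the first statement of part (a). The second statement follows from $N\bar F(\lambda_-)\to\alpha$.

For part (b), choose its constant so that a separated neighbour, with $\Delta=|\theta(d')-\theta(d)|\ge K\lambda$, has $|z(d')-z(d)|\ge\Delta/2$. By Lemma 1, parts (a) and (c), such a neighbour contributes at most $K\Delta e^{-\Delta^2/(KC)}=o(1/\lambda)$ to $|W_\mu^{1/2}-W^{1/2}|$. The other neighbours contribute nothing. Thus (13) holds for $W_\mu$ on $\mathcal D_0$, and the same argument applies.

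For part (c), the known-covariance weights are $w(\xi/\sqrt C)=k_s(0,\cdot)+O(|\xi|/\sqrt C)$ by Lemma 1(b). The assertions follow from Lemma 1(c), (12) and (13). ∎

### A.5. Proof of Theorem 3

*Part (a).* Take $\eta=(C/L)^{1/4}$. By Lemma 3 it suffices to show that $\mathcal V_C(\lambda_1,\eta)\le K\eta$. Split the set (6), with $\lambda_1$ in place of $\lambda$, according to $A=\{j:w_j>\eta/\lambda_1\}$ and the signs of the $z_j-z_0$.

Here $|z_j-z_0|=\psi_j(w_j)$, where $\psi_j(w)=\{C\Gamma_{00}\log(k_j/w)\}^{1/2}$ and $k_j=k_1(0,j)$. On $[\eta/\lambda_1,k_j/3]$, the modulus of $\psi_j'$ is largest at the left end, so
$$|\psi_j'|\le K\lambda\eta^{-1}(C/L)^{1/2}=K\lambda\eta.$$
On $[k_j/3,k_j]$ we have $|\psi_j(w)-\psi_j(w')|\le K(C|w-w'|)^{1/2}$. For two points of one piece, Lemma 4 therefore gives
$$\kappa\le K\eta(1+\kappa)+K\{C(1+\kappa)/\lambda\}^{1/2}\le K\eta(1+\kappa).$$
Since $\eta$ is small, $\kappa\le K\eta$. The piece thus has bounded diameter and lies in a slab of width $K\eta$. Its volume is at most $K\eta$.

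*Reduction for parts (b) and (c).* Fix a neighbour 1 of voxel 0, take $s=S$ and let $\theta_j\to\infty$ for $j\notin\{0,1\}$. By Lemma 1, parts (a) and (d), $T$ converges pointwise to the statistic computed from $\{0,1\}$ alone. By Fatou's lemma, it suffices to prove the lower bounds for two voxels.

Write $\xi_1=c_1T_0+c_2U$, where $c_2>0$ and $U$ is standard normal and independent of $T_0$. Then
$$T=T_0\cos\vartheta+U\sin\vartheta,\qquad\tan\vartheta=c_2w_1/(\Gamma_{00}^{1/2}+c_1w_1).$$
The angle $\vartheta$ is a function of
$$\Delta=(z_1-z_0)/\sqrt C=\{\theta_1-\theta_0+(c_1-\Gamma_{00}^{1/2})T_0+c_2U\}/\sqrt C.$$
As $\Delta\to-\infty$, Lemma 1(d) gives $g_1=\Delta^2/\Gamma_{00}+o(1)$ and $\mathrm dg_1/\mathrm d\Delta=2\Delta/\Gamma_{00}+o(1)$. Hence, for some $c_3>0$,
$$\vartheta(\Delta)\sim c_3e^{-\Delta^2/\Gamma_{00}},\qquad\vartheta'(\Delta)\sim2|\Delta|\vartheta(\Delta)/\Gamma_{00}. \tag{14}$$

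*Part (b).* Choose $\Delta_*\to-\infty$ with $\vartheta(\Delta_*)=1/\lambda$, so that $|\Delta_*|\le K\sqrt L$. Choose $\theta_1-\theta_0$ so that $\Delta=\Delta_*$ at $(T_0,U)=(\lambda,4)$. Consider the rectangle
$$\lambda-1/\lambda\le T_0\le\lambda,\qquad4\le U\le4+c.$$
Since $L/C$ is bounded, (14) shows that $a=\lambda\vartheta\in[\frac12,2]$ on the rectangle, if the constant $c>0$ is small enough. There
$$\lambda(T-\lambda)\ge-1+4a-a^2/2-o(1)>0.$$
The rectangle thus consists of new errors, and its probability is at least a positive constant times $\bar F(\lambda)$.

*Part (c).* Since $\sqrt C/\lambda\to0$, we can choose $\Delta_*\to-\infty$ with $\lambda c_2\vartheta'(\Delta_*)=\sqrt C$. By (14), $|\Delta_*|=O(\sqrt L)=o(\sqrt C)$. Hence $\vartheta'(\Delta)/\vartheta'(\Delta_*)\to1$ uniformly for $\Delta-\Delta_*=O(C^{-1/2})$.

Let $\vartheta_*=\vartheta(\Delta_*)\to0$. Rotate $(T_0,U)$ to independent standard normal variables $(X,Y)$ such that
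$$T=X\cos(\vartheta-\vartheta_*)+Y\sin(\vartheta-\vartheta_*).$$
Choose $\theta_1-\theta_0$ so that $\Delta=\Delta_*$ at $(X,Y)=(\lambda,0)$. For $X=\lambda+x/\lambda$ and fixed $(x,Y)$, we have $\lambda(\vartheta-\vartheta_*)\to Y$, and so $\lambda(T-\lambda)\to x+Y^2/2$. With $\varphi$ the standard normal density, Fatou's lemma gives
$$\liminf\frac{P(T>\lambda)}{\varphi(\lambda)/\lambda}\ge\int_{-\infty}^\infty\varphi(Y)\int_{-Y^2/2}^\infty e^{-x}\,\mathrm dx\,\mathrm dY=\infty.\qquad∎$$

### A.6. Proof of Theorem 4

For diagonal $\Gamma$, the form of $k_s$ gives
$$0\le(\Gamma u)_j\le(1-1/h_S)(\Gamma u)_0\quad(j\ne0),\qquad(\Gamma u)_0\asymp1. \tag{15}$$

*Part (a).* Let $\|\xi\|_\Gamma^2=\sum_j|\xi_j|^2/\Gamma_{jj}$. Outside an event of probability $\bar F(\lambda)/\lambda$, we have $\|\xi\|_\Gamma^2\le\lambda^2+KL$. Suppose that this holds and that $X=|\Pi T|>\lambda$. With $e=\Pi T/X$,
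$$\|\xi\|_\Gamma^2=X^2+\|\xi-X\Gamma u\otimes e\|_\Gamma^2,$$
and so $\xi=\lambda\Gamma u\otimes e+O(\sqrt L)$.

For neighbours $j$ we have $e^T(\theta_j-\theta_0)=0$. By (15), $|z_j-z_0|\ge\lambda/K$. Since $\lambda^2/C\to\infty$, Lemma 1, parts (a) and (d), give $w_j\to0$ and $v_{s-1}(0)\to\Gamma_{00}$. It follows that $|z_j-z_0|\ge\{1-o(1)\}\lambda\Gamma_{00}^{1/2}$, and hence
$$g_j\ge\{1-o(1)\}\lambda^2/C\ge\{1-o(1)\}L/(1-\delta).$$
For large $\lambda$, every neighbour therefore has $w_j\le\lambda^{-1-\delta}$. Inequality (7) with $\eta=\lambda^{-\delta}$ completes the proof.

*Part (b).* We may take $\theta=0$. Fix $s\ge1$. The map $z\mapsto\lambda\Gamma u(z)$ is bounded and continuous, so Brouwer's theorem gives a fixed point $z_*=\lambda\Gamma u_*$, with weights $w_*$. By (15), $|z_{*j}-z_{*0}|\asymp\lambda$ for neighbours $j$. Put $a=\lambda/\sqrt C$. By Lemma 1, parts (a) and (b), within any bounded distance of $z_*$ and for large $\lambda$,
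$$\lambda|\nabla u|\le\Lambda:=Ka(1+a^2)e^{-a^2/K}.$$
The quantity $\Lambda$ is bounded, and it tends to 0 if $a\to0$.

Let $\bar w=\max_{j\ne0}w_{*j}$. We claim that $\lambda\bar w\to\infty$. If $\lambda\bar w$ were bounded along a subsequence, then $\bar w\to0$, and so $a\to\infty$ by Lemma 1(a). Then $v_{s-1}(0)\to\Gamma_{00}$ and $|z_{*j}-z_{*0}|\sim\lambda\Gamma_{00}^{1/2}$. This gives $g_j\sim a^2\le L/(1+\delta)$, so $\lambda w_{*j}\to\infty$, a contradiction.

Write $\xi=X\Gamma u_*+\zeta$, where $X=u_*^T\xi$ is standard normal, $\zeta$ is independent of $X$ and $u_*^T\zeta=0$. Then
$$T=X\{1-\tfrac12(u-u_*)^T\Gamma(u-u_*)\}+(u-u_*)^T\zeta,$$
$$T_0=X\Big(1+\sum_{j\ne0}w_{*j}^2\Gamma_{jj}/\Gamma_{00}\Big)^{-1/2}-\Gamma_{00}^{-1/2}\sum_{j\ne0}w_{*j}\zeta_j.$$
Let $X=\lambda+x/\lambda$, with $x\ge0$ and $\zeta$ in bounded sets. For large $\lambda$ we have $T_0>0$ and
$$\begin{aligned}
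\lambda(T-\lambda)&\ge x-K\Lambda(1+|\zeta|)^2,\\
\lambda(T_0-\lambda)&\le x-(\lambda\bar w)^2/K+K\lambda\bar w|\zeta|\to-\infty.
\end{aligned} \tag{16}$$
For a large constant $x_0$, the event $\{x_0\le x\le x_0+1,\ |\zeta|\le1\}$ therefore consists of new errors. Its probability is at least $\bar F(\lambda)/K$.

*Part (c).* Now $\Lambda\to0$. By (16), for each fixed $x_0>1$, the event $\{1/x_0\le x\le x_0,\ |\zeta|\le x_0\}$ consists of new errors for large $\lambda$. Its probability divided by $\bar F(\lambda)$ approaches $\frac12$ as first $\lambda$ and then $x_0$ tend to $\infty$. The same holds for its reflection through the origin.

Since $z_*/\sqrt C\to0$, we have $w_*\to k_s(0,\cdot)$. These limits have the same entry at voxel 0 and differ at a voxel in $B(0,h_1)\setminus\{0\}$, so they are not proportional for different $s$. The $2S$ points $\pm z_*$ for $s=1,\dots,S$ are thus separated by distances of order $\lambda$. The corresponding events are disjoint, and $\liminf\rho\ge S$. ∎
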